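# Model Selection in Experiment Planning: Two Models Are Exponentially Harder Than One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in experiment planning, where the data collection policies for a contextual bandit are fixed before any reward is seen. Pacchiano, Lee and Brunskill showed that planning for one reward class has a cost governed by its eluder dimension, and that planning for a list of classes has a cost governed by the number of actions. We show that these guarantees cannot be combined, even for two classes. A planner that must work for both a linear model and a leaky ReLU model in dimension $p$ needs a number of samples exponential in $p$, although either model alone needs $\widetilde O(p^2/\varepsilon^2)$.

We then determine the minimax sample complexity up to universal constants. For $K$ actions and $M\ge2$ classes, each of size $N$ and eluder dimension $d$, with $\log N\lesssim d\le N$, it is

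$$\frac{\min\{K,Md\}\log(N/\delta)+\min\{K,MN\}\log(M/\delta)}{\varepsilon^2}.$$

The second term is absent when $M=1$. With no bound on $K$ or $N$, two classes cost $d^{\Theta(d)}$ samples at constant accuracy. Optimistic least squares, in contrast, handles $M$ classes at a cost linear in $Md$.

## 1 Introduction

Many experiments on personalized decisions cannot react to their own outcomes. Rewards may arrive weeks late, or the system that assigns treatments may accept only a fixed rule. Experiment planning [2] models this situation. The learner commits to $T$ data collection policies, deploys them, and uses the resulting data to output an $\varepsilon$-optimal policy. The commitment comes before any reward is observed, so it also comes before the learner can check which reward model is right.

Pacchiano, Lee and Brunskill [1] gave the first planning guarantees for general reward classes. For one realizable class $\mathcal F$ of eluder dimension $d$, their planner needs $\widetilde O(d\log|\mathcal F|/\varepsilon^2)$ samples, however many actions there are [1, Theorem 4.4]. This matches the standard guarantee for the adaptive Optimistic Least Squares algorithm, OptLS [3].

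**Model Selection with Function Approximation.** The same paper considers $M$ classes, of which an unknown one, $\mathcal F_{i_\star}$, contains the reward function. With $K$ actions, uniform sampling succeeds with

$$O\left(\frac K{\varepsilon^2}\log\frac{\max\{M,|\mathcal F_{i_\star}|\}}{\varepsilon\delta}\right)\tag{1}$$

samples [1, Theorem 7.2]. This bound makes no use of the eluder dimension, and one would like to replace $K$ by $d$, or at least by $Md$. Such a replacement is possible for linear classes, whose union lies in their span, and for nested classes, whose union is the largest of them. We ask how far (1) can be improved in general.

**Contributions.** In Section 4 we show that the replacement fails for two standard models that share a feature map. One is linear, and the other is generalized linear with link slopes $1/2$ and $1$. Planning for both requires exponentially many samples in the dimension.

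Section 5 contains our main result, the minimax rate displayed in the abstract. It shows that the dependence on $K$ in (1) stays linear until there are more actions than functions, even when every class has logarithmic eluder dimension. Up to that point, a small eluder dimension only removes the factor $\log N$ from the term linear in $K$. The same analysis shows that the single-class rates of [1] are optimal apart from a $\log T$ or $\log(1/\varepsilon)$ term. The lower bounds rest on a lemma stating that a small random perturbation of any finite class has small eluder dimension at every scale.

In Section 6 we show that OptLS, run on the union of the classes, needs only $O(Md\log(MN/\delta)/\varepsilon^2)$ samples. The match between planning and optimism found in [1] therefore breaks down at two classes.

## 2 Further Related Work

**Nonlinear Design.** Agarwal, Qian, Rakhlin and Zhang [4] extended G-optimal design to general function classes and used it for pure exploration in contextual bandits. Qin and Zhang [5] developed a version for cumulative regret. Our algorithm follows [4] in building a separate design for each context, and we do not regard the single-class upper bound as new. Classical T-optimal design [6] discriminates between two rival models given nominal parameters for one of them. Our lower bounds exploit the planner's ignorance of those parameters.

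**Eluder Dimension.** Li, Kamath, Foster and Srebro [7] and Dong, Yang and Ma [8] used sphere packings to show that ReLU classes have exponential eluder dimension. Section 4 uses their packing, with the ReLU arising as the difference between two classes of small dimension. The planted-action instances in Section 5 are in the style of Agarwal et al. [9].

**Adaptivity Gaps.** Exponential gaps between adaptive and static sampling are known for tree-structured classes [1, 10]. Maiti, Xu and Jamieson [11] obtain polynomial gaps for linear bandits. These results concern a single class. The tree of [1] does not split into a few simple classes, since any $m$ of its functions have eluder dimension at least $m-1$.

## 3 Problem Definition

Contexts are drawn i.i.d. from a distribution $\mathcal P$ on $\mathcal X$. The learner knows a finite action set $\mathcal A$ and finite classes $\mathcal F_1,\dots,\mathcal F_M$ of measurable functions on $\mathcal X\times\mathcal A$. We write $\mathcal F$ for their union.

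A *planner* chooses policies $\pi_1,\dots,\pi_T$ without seeing rewards. It may randomize and may use any number of unlabeled contexts. In round $t$ it sees $x_t\sim\mathcal P$, plays $a_t\sim\pi_t(x_t)$ and records a reward $r_t$. It then outputs a possibly randomized policy $\widehat\pi$.

**Assumption 3.1 (Realizability).** For an unknown index $i_\star$ and an unknown $f_\star\in\mathcal F_{i_\star}$, we have $r_t=f_\star(x_t,a_t)+\xi_t$. Given the past and $(x_t,a_t)$, the noise $\xi_t$ is centered and $1$-subgaussian.

**Assumption 3.2 (Bounded Range).** Every $f\in\mathcal F$ takes values in $[-1/2,1/2]$.

Let $V(\pi)=\mathbb E_{x\sim\mathcal P,a\sim\pi(x)}f_\star(x,a)$. Let $\pi_f$ be the greedy policy of $f$, with ties broken in a fixed order. A policy $\pi$ is $\varepsilon$-optimal if $V(\pi)\ge V(\pi_{f_\star})-\varepsilon$. A planner is *$(\varepsilon,\delta)$-correct* if its output is $\varepsilon$-optimal with probability at least $1-\delta$, for every $\mathcal P$, $f_\star$ and noise process. Throughout, $0<\varepsilon\le1/100$ and $0<\delta\le1/8$, and $c,C>0$ denote universal constants.

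**Definition 3.3 (Eluder dimension [3]).** A sequence of points $z_1,\dots,z_m$ is *$\alpha$-independent* for a class $\mathcal G$ if, for every $t$, there are $g_t,g_t'\in\mathcal G$ whose difference $h_t=g_t-g_t'$ satisfies

$$\sum_{\ell<t}h_t(z_\ell)^2\le\alpha^2<h_t(z_t)^2.$$

Let $d(\mathcal G,\alpha)$ be the largest length of a sequence that is $\alpha'$-independent for some $\alpha'\ge\alpha$. Let $d(\mathcal G)=\sup_{\alpha>0}d(\mathcal G,\alpha)$.

The points of an independent sequence are distinct, and every subsequence is independent.

**Definition 3.4 (Minimax sample complexity).** Consider all problems with at most $M$ classes, $|\mathcal A|\le K$, $|\mathcal F_i|\le N$ and $d(\mathcal F_i)\le d$. We write $T^\star(M,K,N,d)$ for the least $T$ such that each of them has an $(\varepsilon,\delta)$-correct planner using $T$ samples.

Our hard instances for $T^\star$ have small eluder dimension at all scales, while our upper bounds use only scales $\alpha\ge\varepsilon/6$. The results therefore hold under either convention.

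The lower bounds hold even when $\mathcal P$ is known. They use $\mathcal N(0,1)$ noise, as does the lower bound of [1]. Appendix A shows that bounded noise changes only the constants.

## 4 Planning for Two Parametric Models

Let $\sigma(u)=\max\{u,u/2\}$ be the leaky ReLU link.

**Theorem 4.1.** *For every $p\ge4$ there is a problem with one context, features $\phi(a)$ in the unit ball of $\mathbb R^p$, and finite classes*

$$\mathcal F_1\subset\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\},\qquad\mathcal F_2\subset\{\sigma(\langle\theta,\phi(\cdot)\rangle):\|\theta\|\le1\},$$

*with the following properties.*

1. *Each class has $\log|\mathcal F_i|=O(p\log(1/\varepsilon))$ and $d(\mathcal F_i,\alpha)=O(p\log(2/\alpha))$ for $\alpha\le1$.*
2. *Every $(\varepsilon,\delta)$-correct planner for the pair has*
$$T\ge\left(\frac1{96\varepsilon}\right)^{(p-3)/2}\frac{\log(1/(4\delta))}{18\varepsilon^2}.$$

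*Proof.* Put $r=\sqrt{96\varepsilon}$ and $J=\lceil r^{-(p-3)}\rceil$. By comparing volumes, a maximal $r$-separated subset of the unit ball of $\mathbb R^{p-3}$ has at least $J$ points. Lift $J$ of them to the upper unit hemisphere in $\mathbb R^{p-2}$. Lifting does not decrease distances, so we obtain unit vectors with $\langle u_i,u_j\rangle\le1-48\varepsilon$ for $i\ne j$.

The actions are $0,1,\dots,J$, with $\phi(0)=(\mathbf 0,0,1)$ and $\phi(i)=\frac12(u_i,1,0)$. Put $v_j=(u_j,48\varepsilon-1)$ and define

$$f_j(a)=\big\langle(v_j/4,9\varepsilon),\phi(a)\big\rangle,\qquad g_j(a)=\sigma\big(\big\langle(v_j/2,9\varepsilon),\phi(a)\big\rangle\big).$$

Both parameter vectors have norm at most one. Let $\mathcal F_1=\{f_j\}_{j\le J}$ and $\mathcal F_2=\{g_j\}_{j\le J}$. The first property follows from the value of $J$ and Lemma A.5.

Write $b_{ij}=\langle u_i,u_j\rangle-1+48\varepsilon$, which lies in $[-2,0]$ when $i\ne j$. The mean rewards are:

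| | action $0$ | action $j$ | any other action $i$ |
|---|---|---|---|
| $f_j$ | $9\varepsilon$ | $6\varepsilon$ | $b_{ij}/8$ |
| $g_j$ | $9\varepsilon$ | $12\varepsilon$ | $b_{ij}/8$ |

For every action, the suboptimalities under $f_j$ and $g_j$ sum to at least $3\varepsilon$. Hence no policy is $\varepsilon$-optimal for both.

The planner's actions do not depend on the rewards, so some $j\ge1$ is played at most $T/J$ times in expectation under every reward function. The functions $f_j$ and $g_j$ differ only at that action. Lemma A.1 gives $\frac12(6\varepsilon)^2T/J\ge\log(1/(4\delta))$. ∎

At $\varepsilon=1/400$ the lower bound is $\Omega(2^p)$. Each class alone needs only $\widetilde O(p^2/\varepsilon^2)$ samples, by Theorem 5.1 below.

**Remark 4.2.** The obstruction applies to every complexity measure that is polynomial in $p$ on these two models. No such measure can give a model selection guarantee for planning that is polynomial in the complexities of the individual classes.

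## 5 Model Selection Under the Eluder Dimension

In the example above, it is cheap to find one candidate policy per class. Comparing the candidates is expensive, because the data for the comparison must be collected before they are known. Algorithm 1 treats these two tasks separately.

> **Algorithm 1: Planning for several classes**
>
> *Input:* the classes, an accuracy $\varepsilon$ and an even budget $T$. Set $\alpha=\varepsilon/6$.
>
> 1. For each context $x$, let $S_x=\{\pi_f(x):f\in\mathcal F\}$.
> 2. For each $i$ and each integer $l\ge0$, let $L_{i,l}(x)$ be a $2^l\alpha$-independent sequence for $\mathcal F_i$ in $\{x\}\times S_x$ that cannot be extended within this set.
> 3. Define $\rho_i(x)$ by drawing $l$ with probability $2^{-l-1}$ and then a uniform action from $L_{i,l}(x)$. If that sequence is empty, use $S_x$.
> 4. Deploy $\rho(x)=\frac12\mathrm{Unif}(S_x)+\frac1{2M}\sum_i\rho_i(x)$ for $T/2$ rounds, and then $\mathrm{Unif}(S_x)$ for $T/2$ rounds.
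> 5. Fit $\widehat f_i\in\mathcal F_i$ by least squares on the first half. Among the policies $\pi_{\widehat f_i}$, output one that maximizes
> $$\widehat V(\pi)=\frac2T\sum_{t>T/2}|S_{x_t}|\,\mathbf 1\{a_t=\pi(x_t)\}\,r_t.$$

The algorithm uses no unlabeled contexts.

**Theorem 5.1.** *Let $S=\min\{|\mathcal A|,|\mathcal F|\}$ and $d_\star=\max\{1,d(\mathcal F_{i_\star},\varepsilon/6)\}$. The output of Algorithm 1 is $\varepsilon$-optimal with probability at least $1-\delta$ whenever*

$$T\ge C\,\frac{\min\{S,Md_\star\}\log(|\mathcal F_{i_\star}|/\delta)+S\log(M/\delta)}{\varepsilon^2}.$$

*When $M=1$, the second term can be omitted.*

The second term ignores all structure in the classes. Our main result shows that neither term can be improved.

**Theorem 5.2.** *There is a universal constant $C_0$ such that the following holds, up to universal constant factors, for all integers $K,N\ge2$ and $d$ with $C_0\log N\le d\le N$. For one class,*

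$$T^\star(1,K,N,d)\asymp\frac{\min\{K,d\}\log(N/\delta)}{\varepsilon^2}.$$

*For every $M\ge2$,*

$$T^\star(M,K,N,d)\asymp\frac{\min\{K,Md\}\log(N/\delta)+\min\{K,MN\}\log(M/\delta)}{\varepsilon^2}.$$

Leaving aside the $\log(1/\varepsilon)$ term in (1), there are three regimes for $M\ge2$.

- If $K\le Md$, the bound (1) is optimal.
- If $Md<K\le MN$, it can be improved by at most a factor of order $\log N$.
- If $K>MN$, the only further gain comes from discarding actions that no function selects.

**Remark 5.3.** The assumed range of $d$ is nearly the full range of interest. Lemma B.1 implies that $d(\mathcal G)<31|\mathcal G|$ for every finite class. Conversely, Appendix B.5 shows that a class of dimension $d$ has a uniform $\varepsilon/4$-cover of log-cardinality at most $d\log(5\sqrt d/\varepsilon)$.

We can also remove the bounds on $K$ and $N$ altogether.

**Theorem 5.4.** *For all sufficiently large $d$,*

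$$c\,d^{d/400}\,\frac{\log(1/\delta)}{\varepsilon^2}\le\sup_{K,N}T^\star(2,K,N,d)\le\left(\frac{C\sqrt d}\varepsilon\right)^d\frac{\log(1/(\varepsilon\delta))}{\varepsilon^2}.$$

*In particular, the worst-case cost for two classes is $d^{\Theta(d)}$ when $\delta$ is constant and $\varepsilon\ge d^{-O(1)}$.*

Complete proofs of the three theorems are in Appendix B.

### 5.1 Proof Sketch of Theorem 5.2

Both terms of the lower bound come from one family of instances. Take integers $J,n\ge1$ and $k\ge2$. Let $\mathcal P$ be uniform on $[n]$, and let $\mathcal A=[J]\times[k]$. Call $\mathcal A_j=\{j\}\times[k]$ the $j$-th *block*. For $j\in[J]$ and $w\in[k]^n$, set

$$f_{j,w}(x,a)=20\varepsilon\,\mathbf 1\{a=(j,w_x)\}+g_{j,w}(x,a).\tag{2}$$

The perturbations $g_{j,w}$ may reveal $j$, but they must reveal little about $w$. Precisely, we require, for all $j,w,w',x,a$,

$$0\le g_{j,w}(x,a)\le\varepsilon,\qquad|g_{j,w}(x,a)-g_{j,w'}(x,a)|\le\frac\varepsilon{\sqrt k}\,\mathbf 1\{a\in\mathcal A_j\}.\tag{3}$$

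**Lemma 5.5.** *Under (3), every planner that is $(\varepsilon,\delta)$-correct on all the functions (2) has $T\ge cJk\log(k^n/\delta)/\varepsilon^2$.*

It remains to divide these functions into classes of small eluder dimension. The next lemma supplies perturbations that make this possible.

**Lemma 5.6 (Random perturbation).** *Let $(\psi_v)_{v\in\mathcal V}$ be a finite family of functions from a finite set $\mathcal Z$ to $[0,\Delta]$, with repetitions allowed. Let the variables $U_v(z)$ be independent and uniform on $[0,\eta]$, where $0<\eta\le\Delta$. Suppose an integer $s\ge1$ satisfies*

$$\left(\frac{\eta\sqrt s}{9\Delta}\right)^s\ge3|\mathcal Z||\mathcal V|^2.$$

*Then, with probability at least $2/3$, we have $d(\{\psi_v+U_v:v\in\mathcal V\})<31s$.*

The difficulty in Lemma 5.6 is that a long independent sequence might keep reusing a few functions, leaving too little randomness for a union bound. We exclude this by counting spanning forests in the graph of witnessing pairs.

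Grouping the functions (2) by $j$ gives $J$ classes of size $k^n$. Independent perturbations of size $\varepsilon/\sqrt k$ bring their dimension down to $O(k+\log N)$, which yields the first term.

Grouping them by $w$ gives $k^n$ classes of size $J$. Here we use perturbations that depend on $j$ but not on $w$. Within a class, they separate every pair of functions. Between $f_{j,w}$ and $f_{j,w'}$, which lie in different classes, they cancel exactly. This yields the second term, and it is possible as soon as there are two classes.

## 6 Gap Between Experiment Planning and Optimism

We now run OptLS on the union $\mathcal F$. Write $z_t=(x_t,a_t)$ and $\|h\|_t^2=\sum_{\ell<t}h(z_\ell)^2$. Let $\widehat f_t$ be the least squares fit over $\mathcal F$ before round $t$, and put $\beta^2=8\log(2|\mathcal F|/\delta)$. OptLS plays

$$\pi_t(x)\in\arg\max_a\ \max\big\{f(x,a):f\in\mathcal F,\ \|f-\widehat f_t\|_t\le\beta\big\}$$

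and outputs the uniform mixture of $\pi_1,\dots,\pi_T$.

**Theorem 6.1.** *Suppose $d\ge1$ and $d(\mathcal F_i,\varepsilon/6)\le d$ for every $i$. If $T\ge CMd\log(|\mathcal F|/\delta)/\varepsilon^2$, then the output of OptLS is $\varepsilon$-optimal with probability at least $1-\delta$.*

On the instance of Theorem 4.1, OptLS therefore needs $\widetilde O(p^2/\varepsilon^2)$ samples, exponentially fewer than any planner.

A single round of adaptivity also removes the exponential cost. If the second half of Algorithm 1 may depend on the first, it can use $S_x=\{\pi_{\widehat f_i}(x):i\le M\}$. The proof of Theorem 5.1 then applies with $M$ in place of $S$ in the second term.

The example also limits the single-class theorem of [1]. A common variant of the eluder dimension [12, 7] requires all the functions $g_t'$ in Definition 3.3 to equal one fixed member of the class. Write $d_{\rm fix}$ for this variant, maximized over the fixed member.

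**Proposition 6.2.** *For every $\alpha>0$,*

$$d_{\rm fix}(\mathcal F,\alpha)\le\sum_{i=1}^M\big(17\,d(\mathcal F_i,\alpha/2)+4\big).$$

Viewed as one class, the union in Theorem 4.1 has $d_{\rm fix}(\mathcal F,\alpha)=O(p\log(2/\alpha))$. Hence [1, Theorem 4.4] becomes false if the eluder dimension is replaced by $d_{\rm fix}$, or by any polynomial in it. Both results of this section are proved in Appendix C.

## 7 Conclusion

We have determined how much the eluder dimension can improve model selection in experiment planning. It controls the cost of producing one candidate policy per class. In the worst case, choosing among the candidates costs as much as sampling every action that some function selects, and this happens already with two classes.

Two questions remain open. The bounds of Theorem 5.4 do not match in the exponent when $1/\varepsilon$ is superpolynomial in $d$. Also, Theorem 4.1 uses a link that is exactly linear on a half-line. We do not know whether a pair such as the logit and probit models, with bounded parameters, can be planned for with polynomially many samples.

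## A Supporting Lemmas

The lemmas in this appendix are standard. We state them in the forms we use.

Fix a planner and $\mathcal P$. Let $\nu(x,a)$ be the expected number of rounds with $(x_t,a_t)=(x,a)$. This quantity does not depend on the reward function. Let $\mathbb P_f$ be the law of the whole interaction, including the output, under mean reward $f$ and $\mathcal N(0,1)$ noise.

**Lemma A.1.** *On a finite domain, for any functions $f$ and $g$,*

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\frac12\sum_{x,a}\nu(x,a)\big(f(x,a)-g(x,a)\big)^2.$$

*If the planner is $(\varepsilon,\delta)$-correct on $f$ and $g$, and no policy is $\varepsilon$-optimal for both, then this divergence is at least $\log(1/(4\delta))$.*

*Proof.* The identity is the chain rule. Let $E$ be the event that the output is not $\varepsilon$-optimal for $f$. The Bretagnolle–Huber inequality [13, Theorem 14.2] gives $2\delta\ge\mathbb P_f(E)+\mathbb P_g(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_f\|\mathbb P_g)}$. ∎

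For rewards in $\{-1,1\}$ with means $\mu,\mu'\in[-1/2,1/2]$, the divergence is at most the chi-square divergence, which is at most $\frac43(\mu-\mu')^2$. Such noise is bounded and $1$-subgaussian. All our lower bounds hold for it after division by $8/3$.

**Lemma A.2 (Least squares).** *Let $\mathcal G$ be a finite class that contains $f_\star$ and satisfies Assumption 3.2. Each of the following holds with probability at least $1-\delta$.*

*(a) For adaptively chosen points, the least squares fits satisfy $\|\widehat f_t-f_\star\|_t^2\le8\log(|\mathcal G|/\delta)$ for all $t$.*

*(b) For $m$ points, each drawn from $\mu$ independently of the past, the fit satisfies $\mathbb E_\mu(\widehat f-f_\star)^2\le9\log(|\mathcal G|/\delta)/m$.*

*Proof.* Fix $f$ and put $h=f-f_\star$. The excess loss of $f$ in round $t$ is $X_t=h(z_t)^2-2\xi_th(z_t)$. Subgaussianity gives

$$\mathbb E[e^{-X_t/4}\mid\text{past},z_t]\le e^{-h(z_t)^2/8}\le1-h(z_t)^2/9.$$

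A least squares fit has nonpositive total excess loss. For (a), apply Ville's inequality to the supermartingale $\exp\big(\sum_{\ell<t}(h(z_\ell)^2/8-X_\ell/4)\big)$. For (b), Markov's inequality gives $\mathbb P(\sum_{t\le m}X_t\le0)\le\exp(-m\,\mathbb E_\mu h^2/9)$. In both cases, take a union bound over $f$. ∎

**Lemma A.3 (Importance weighting).** *Suppose $a_t\sim\mathrm{Unif}(S_{x_t})$ for $m$ rounds, where $|S_x|\le S$. Fix a deterministic policy $\pi$ with $\pi(x)\in S_x$, and put $Y_t=|S_{x_t}|\mathbf 1\{a_t=\pi(x_t)\}r_t$. For $0<\alpha\le1$,*

$$\mathbb P\Big(\Big|\frac1m\sum_tY_t-V(\pi)\Big|>\alpha\Big)\le2e^{-m\alpha^2/(6S)}.$$

*Proof.* Condition on the past and on $x_t=x$, and put $s=|S_x|$. For $|\lambda|\le1/S$, let $y=\lambda sf_\star(x,\pi(x))+\lambda^2s^2/2$. Then $|y|\le|\lambda|s\le1$, so the conditional mean of $e^{\lambda Y_t}$ is at most

$$1+\frac{e^y-1}s\le1+\frac{y+y^2}s\le1+\lambda f_\star(x,\pi(x))+\tfrac32\lambda^2S.$$

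Averaging over $x$ bounds it by $\exp(\lambda V(\pi)+\frac32\lambda^2S)$. Apply Chernoff's method with $\lambda=\pm\alpha/(3S)$. ∎

**Lemma A.4 (after [3, Proposition 3]).** *Suppose each $h_t$ is a difference of two members of $\mathcal G$ and $\sum_{\ell<t}h_t(z_\ell)^2\le b$. For every $u>0$, at most $(b/u^2+1)\,d(\mathcal G,u)$ indices have $|h_t(z_t)|>u$.*

*Proof.* Start with $\lfloor b/u^2\rfloor+1$ empty lists and process these indices in order. At index $t$, the sum of $h_t^2$ over some list is at most $u^2$. Append $z_t$ to that list. Every list remains $u$-independent, so it has length at most $d(\mathcal G,u)$. ∎

**Lemma A.5 (after [3]).** *Both parametric families in Theorem 4.1 have $d(\cdot,\alpha)=O(p\log(2/\alpha))$ for $\alpha\le1$.*

*Proof.* Take an $\alpha'$-independent sequence with $\alpha'\ge\alpha$ and features $\phi_1,\dots,\phi_m$. Put $\Lambda_t=\alpha'^2I+\sum_{\ell<t}\phi_\ell\phi_\ell^\top$. Let $v$ be the difference of the two parameters that witness step $t$.

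The link slopes lie in $[1/2,1]$ and $\|v\|\le2$. Hence $v^\top\Lambda_tv\le8\alpha'^2$ and $|\langle v,\phi_t\rangle|>\alpha'$. Cauchy–Schwarz gives $\phi_t^\top\Lambda_t^{-1}\phi_t\ge1/8$. Therefore

$$(9/8)^m\le\frac{\det\Lambda_{m+1}}{\det\Lambda_1}\le\Big(1+\frac m{p\alpha^2}\Big)^p,$$

which implies the claim. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 5.1

Put $D=\min\{S,Md_\star\}$. Let $h$ be a difference of two members of $\mathcal F_{i_\star}$, and let $W(x)=\max_{a\in S_x}|h(x,a)|$. We claim that

$$W(x)\le\alpha+\frac{8D}\alpha\,\mathbb E_{a\sim\rho(x)}h(x,a)^2.\tag{4}$$

We may assume $W(x)>\alpha$. Choose $l$ with $2^l\alpha<W(x)\le2^{l+1}\alpha$. The point attaining $W(x)$ cannot be appended to $L_{i_\star,l}(x)$, so the sum of $h^2$ over that sequence exceeds $4^l\alpha^2$. The sequence has length at most $d_\star$. Thus

$$\mathbb E_{a\sim\rho(x)}h(x,a)^2\ge\frac1{2M}\cdot2^{-l-1}\cdot\frac{4^l\alpha^2}{d_\star}\ge\frac{\alpha W(x)}{8Md_\star}.$$

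The uniform part of $\rho$ gives a second lower bound, $W(x)^2/(2S)\ge\alpha W(x)/(2S)$. Together these prove (4).

Now take $h=\widehat f_{i_\star}-f_\star$. Both greedy actions lie in $S_x$, so the suboptimality of $\pi_{\widehat f_{i_\star}}$ at $x$ is at most $2W(x)$. By (4) and Lemma A.2(b), with probability at least $1-\delta/2$,

$$V(\pi_{f_\star})-V(\pi_{\widehat f_{i_\star}})\le2\alpha+\frac{288D\log(2|\mathcal F_{i_\star}|/\delta)}{\alpha T}.$$

This is at most $4\alpha$ when $T\ge144D\log(2|\mathcal F_{i_\star}|/\delta)/\alpha^2$. If $M=1$, we are done.

Otherwise, condition on the first half of the data and suppose also that $T\ge12S\log(4M/\delta)/\alpha^2$. By Lemma A.3, all $M$ value estimates are accurate to within $\alpha$ with probability at least $1-\delta/2$. The selected policy then has suboptimality at most $6\alpha=\varepsilon$. ∎

### B.2 Proof of Lemma 5.5

Choose a block $j$ that receives at most $T/J$ samples in expectation. Put

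$$R=\frac{401\varepsilon^2T}{Jk},\qquad q_w(\pi)=\frac1n\sum_{x=1}^n\pi\big((j,w_x)\mid x\big).$$

Under $f_{j,w}$, the optimal value is at least $20\varepsilon$, and the value of $\pi$ is at most $20\varepsilon q_w(\pi)+\varepsilon$. Hence every $\varepsilon$-optimal policy has $q_w(\pi)\ge0.9$.

*Dependence on $\delta$.* Let $(j,b)$ and $(j,b')$ be the two least sampled actions of the block. Together they receive at most $2T/(Jk)$ samples in expectation. Take $w=(b,\dots,b)$ and $w'=(b',\dots,b')$. Since $q_w+q_{w'}\le1$, no policy is $\varepsilon$-optimal for both. Lemma A.1, condition (3) and the inequality $\frac12(y+y')^2\le y^2+y'^2$ give

$$\log\frac1{4\delta}\le400\varepsilon^2\cdot\frac{2T}{Jk}+\frac{\varepsilon^2}k\cdot\frac TJ\le2R.$$

Because $\delta\le1/8$, it follows that

$$\log2\le2R,\qquad\log(1/\delta)\le6R.\tag{5}$$

*Dependence on $k^n$.* Fix any $w^0$ and put $g=g_{j,w^0}$. Draw $w$ uniformly from $[k]^n$. Let $\mathbb P$ be the joint law of $w$ and the interaction under $f_{j,w}$. Let $\mathbb Q$ be the joint law of $w$ and an independent interaction under $g$. In each context, each action of block $j$ equals $(j,w_x)$ with probability $1/k$. Averaging Lemma A.1 over $w$ therefore gives

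$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{400\varepsilon^2T}{Jk}+\frac{\varepsilon^2T}{Jk}=R.$$

Let $E=\{q_w(\widehat\pi)\ge0.9\}$, so that $\mathbb P(E)\ge7/8$. Under $\mathbb Q$, given $\widehat\pi$, the variables $Y_x=\widehat\pi((j,w_x)\mid x)$ are independent, lie in $[0,1]$, and have mean at most $1/k$. By convexity, $\mathbb E\,k^{Y_x}\le2-1/k$, and $2-1/k\le k^{0.6}$ for all integers $k\ge2$. Markov's inequality gives $\mathbb Q(E)\le k^{-0.3n}$. By data processing,

$$R\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2\ge\frac n4\log k-\log2.$$

With (5), this gives $n\log k\le12R$. Hence $\log(k^n/\delta)\le18R$. ∎

### B.3 Proof of Lemma 5.6

We first extract a large forest from any long independent sequence.

**Lemma B.1.** *Suppose a finite family $(f_v)_{v\in\mathcal V}$ has an $\alpha$-independent sequence $z_1,\dots,z_{31s}$. Then there is a forest on $\mathcal V$ with $s$ edges such that every edge $\{u,v\}$ satisfies*

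$$\sum_{\ell=1}^s\big(f_u(z_\ell)-f_v(z_\ell)\big)^2\le\alpha^2.$$

*Proof.* Let $h_t=f_{u_t}-f_{v_t}$ witness step $t$. Form the multigraph $G$ on $\mathcal V$ with the $30s$ edges $e_t=\{u_t,v_t\}$ for $t>s$. Every edge of $G$ satisfies the displayed inequality. Suppose, for a contradiction, that the maximal forests of $G$ have fewer than $s$ edges.

We use two standard facts about a multigraph $H$ with unit resistances [14, Chapters 2 and 4]. Let $\tau(H)$ be its number of maximal forests. Let $u,v$ lie in one component, with effective resistance $R_H(u,v)$.

- *Kirchhoff's formula.* Adding an edge $\{u,v\}$ multiplies $\tau(H)$ by $1+R_H(u,v)$.
- *Dirichlet's principle.* Every $y\in\mathbb R^{\mathcal V}$ satisfies $(y_u-y_v)^2\le R_H(u,v)\sum_{\{a,b\}\in H}(y_a-y_b)^2$.

Adding an edge between different components leaves $\tau$ unchanged.

For $t>s$, put $c_t=\sum_{m>t}h_m(z_t)^2$. Exchanging the order of summation gives $\sum_{t>s}c_t\le30s\alpha^2$. Hence at least $15s$ of these indices have $c_t\le2\alpha^2$. Call them good.

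Build $G$ by inserting its edges in decreasing order of $t$, starting from the empty graph, for which $\tau=1$. Fewer than $s$ insertions join different components. So at least $14s$ good edges are inserted within a component.

For such an edge $e_t$, let $H$ be the graph just before its insertion, and take $y_v=f_v(z_t)$. Dirichlet's principle gives

$$\alpha^2<h_t(z_t)^2\le R_H(u_t,v_t)\,c_t\le2\alpha^2R_H(u_t,v_t).$$

The insertion therefore multiplies $\tau$ by at least $3/2$. No insertion decreases $\tau$, so

$$(3/2)^{14s}\le\tau(G)\le\binom{30s}s\le(30e)^s.$$

This is false, since $(3/2)^{14}>291$ and $30e<82$. ∎

We now prove Lemma 5.6. Put $f_v=\psi_v+U_v$. These functions take values in $[0,2\Delta]$, so any nonempty $\alpha$-independent sequence has $\alpha<2\Delta$. If the eluder dimension is at least $31s$, Lemma B.1 gives $s$ distinct points and a forest with $s$ edges. Across each edge, the two vectors of values at these points are within Euclidean distance $2\Delta$.

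Fix the points and the forest. Root each tree, and reveal the value vectors with parents before children. Each child's vector is uniform on a cube of volume $\eta^s$, independently of everything revealed earlier. It must fall in a given ball of radius $2\Delta$, whose volume is at most

$$(2\pi e/s)^{s/2}(2\Delta)^s\le(9\Delta/\sqrt s)^s.$$

All $s$ edge constraints thus hold with probability at most $(9\Delta/(\eta\sqrt s))^{s^2}$. There are at most $|\mathcal Z|^s|\mathcal V|^{2s}$ choices of points and forest. By the hypothesis on $s$, the union bound is at most $3^{-s}\le1/3$. ∎

### B.4 Proof of Theorem 5.2

The upper bounds follow from Theorem 5.1, since $S\le\min\{K,MN\}$. For the lower bounds it suffices to establish each term separately. Since $d\ge C_0\log2$, we may assume that $d$ exceeds any fixed constant.

**The first term, for $M\ge1$.** Set

$$s=\lfloor d/31\rfloor,\quad k=\min\{K,\lfloor s/360^2\rfloor\},\quad n=\lfloor\log_kN\rfloor,\quad J=\min\{M,\lfloor K/k\rfloor\}.$$

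Then $2\le k\le N$, $\sqrt N\le k^n\le N$, and $c\min\{K,Md\}\le Jk\le K$.

Let the values $g_{j,w}(x,a)$ be independent and uniform on $[0,\varepsilon/\sqrt k]$ for $a\in\mathcal A_j$, and zero otherwise. Condition (3) holds, and all the functions (2) take values in $[0,21\varepsilon]\subset[0,1/2]$. Take the $J$ classes $\mathcal F_j=\{f_{j,w}:w\in[k]^n\}$.

Members of $\mathcal F_j$ vanish outside $\mathcal Z=[n]\times\mathcal A_j$, so their independent sequences lie in $\mathcal Z$. Also $|\mathcal Z|=nk\le k^n\le N$. Apply Lemma 5.6 with $\Delta=20\varepsilon$ and $\eta=\varepsilon/\sqrt k$. Its hypothesis holds for large $C_0$, because

$$\left(\frac{\sqrt{s/k}}{180}\right)^s\ge2^s\ge3N^3.$$

For each $j$ separately, fix a realization with $d(\mathcal F_j)\le d$. Lemma 5.5 gives $T\ge c\min\{K,Md\}\log(N/\delta)/\varepsilon^2$.

**The second term, for $M\ge2$.** We first show that, for any $k\ge2$, $n\ge1$ and $J\le d^{d/400}$, there are perturbations satisfying (3) such that

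$$\mathcal F_w=\{f_{j,w}:j\in[J]\}\quad\text{has}\quad d(\mathcal F_w)\le d\quad\text{for every }w\in[k]^n.\tag{6}$$

Let $U_j(j')$, for $j,j'\in[J]$, be independent and uniform on $[0,\varepsilon]$. Put $g_{j,w}(x,(j',b))=U_j(j')$. This does not depend on $w$, so (3) holds. Consider two classes on the domain $[J]$:

$$\mathcal G_0=\{U_j:j\in[J]\},\qquad\mathcal G_1=\{20\varepsilon\mathbf 1\{\cdot=j\}+U_j:j\in[J]\}.$$

Take $s=\lfloor d/62\rfloor$. As $d\to\infty$,

$$s\log(\sqrt s/180)=(1-o(1))\frac{d\log d}{124}.$$

Since $1/124>3/400$, we have $(\sqrt s/180)^s\ge3J^3$ for large $d$. Apply Lemma 5.6 to each class with $\Delta=20\varepsilon$ and $\eta=\varepsilon$. With probability at least $1/3$, both $d(\mathcal G_0)$ and $d(\mathcal G_1)$ are below $31s$. Fix such a realization.

Now split an independent sequence for $\mathcal F_w$ into the points $(x,(j',b))$ with $b\ne w_x$ and those with $b=w_x$. Mapping each point to $j'$ turns these two subsequences into independent sequences for $\mathcal G_0$ and $\mathcal G_1$. Their total length is below $62s\le d$. This proves (6).

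Finally, set

$$k=\min\{K,M\},\qquad n=\lfloor\log_kM\rfloor,\qquad J=\min\{N,\lfloor K/k\rfloor\}.$$

For large $C_0$ we have $J\le e^{d/C_0}\le d^{d/400}$, so (6) applies. There are $k^n\in[\sqrt M,M]$ classes, each of size at most $N$. The number of actions satisfies $\frac12\min\{K,MN\}\le Jk\le K$. Lemma 5.5 gives $T\ge c\min\{K,MN\}\log(M/\delta)/\varepsilon^2$. ∎

### B.5 Proof of Theorem 5.4

For the lower bound, apply (6) and Lemma 5.5 with $k=2$, $n=1$ and $J=\lfloor d^{d/400}\rfloor$.

For the upper bound, put $\alpha=\varepsilon/4$. For each class, choose an $\alpha$-independent sequence in $\mathcal X\times\mathcal A$ that cannot be extended. Its length $m$ is at most $d$. Partition $[-1/2,1/2]^m$ into at most $(5\sqrt d/\varepsilon)^d$ cubes of side at most $\alpha/\sqrt d$.

If two members of the class have value vectors in the same cube, their Euclidean distance on the sequence is at most $\alpha$. Since the sequence cannot be extended, they differ by at most $\alpha$ everywhere. Choosing one member per occupied cube therefore gives a uniform $\alpha$-cover.

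The two covers have at most $Q=2(5\sqrt d/\varepsilon)^d$ greedy policies, and one of these is $2\alpha$-optimal. In each context, sample uniformly from the actions that these policies choose. By Lemma A.3, $\lceil6Q\log(2Q/\delta)/\alpha^2\rceil$ samples estimate all their values to within $\alpha$, with probability at least $1-\delta$. The policy with the best estimate is then $4\alpha$-optimal. This number of samples is within the stated bound. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 6.1

Put $\alpha=\varepsilon/6$. By Lemma A.2(a), with probability at least $1-\delta/2$, the function $f_\star$ lies in every confidence set. Work on this event.

Let $\widetilde f_t$ attain the optimistic value in round $t$. Then $\|\widetilde f_t-f_\star\|_t\le2\beta$, and the regret in round $t$ is at most $(\widetilde f_t-f_\star)(z_t)$. Partition the rounds into sets $I_1,\dots,I_M$ so that $\widetilde f_t\in\mathcal F_i$ for $t\in I_i$.

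Fix a nonempty $I_i$, let $\tau$ be its last round, and put $g=\widetilde f_\tau$. By Cauchy–Schwarz,

$$\sum_{t\in I_i}(g-f_\star)(z_t)\le1+2\beta\sqrt{|I_i|}.$$

For $t\in I_i$, the function $h_t=\widetilde f_t-g$ is a difference of two members of $\mathcal F_i$, and

$$\|h_t\|_t\le\|\widetilde f_t-f_\star\|_t+\|g-f_\star\|_\tau\le4\beta.$$

Integrating Lemma A.4 over $u\in[\alpha,1]$ gives

$$\sum_{t\in I_i}|h_t(z_t)|\le\alpha|I_i|+d\,(16\beta^2/\alpha+1).$$

Summing both bounds over $i$, the cumulative regret is at most

$$\alpha T+Md\,(16\beta^2/\alpha+2)+2\beta\sqrt{MT}.$$

The regret in round $t$ lies in $[0,1]$, and its conditional mean is $V(\pi_{f_\star})-V(\pi_t)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the output has suboptimality at most

$$\alpha+\frac{Md\,(16\beta^2/\alpha+2)}T+2\beta\sqrt{\frac MT}+\sqrt{\frac{\log(2/\delta)}{2T}}.$$

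This is at most $\varepsilon$ for the stated $T$. ∎

### C.2 Proof of Proposition 6.2

Take an $\alpha'$-independent sequence with $\alpha'\ge\alpha$, witnessed by differences $f_t-f_0$ for a fixed $f_0\in\mathcal F$. Partition its indices into sets $I_i$ with $f_t\in\mathcal F_i$ for $t\in I_i$. Fix a nonempty $I_i$, let $\tau$ be its last index, and put $g=f_\tau$.

Since $\|g-f_0\|_\tau\le\alpha'$, at most three indices $t<\tau$ have $|(g-f_0)(z_t)|>\alpha'/2$. Discard these indices and $\tau$. Every remaining $t\in I_i$ satisfies

$$|(f_t-g)(z_t)|>\alpha'/2,\qquad\|f_t-g\|_t\le2\alpha'.$$

By Lemma A.4, there are at most $17\,d(\mathcal F_i,\alpha/2)$ such indices. Hence $|I_i|\le17\,d(\mathcal F_i,\alpha/2)+4$, and summing over $i$ completes the proof. ∎
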